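# An Approximate Max-Flow Min-Cut Theorem for Service DAGs in Bidirectional Computing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the throughput of services modeled as directed acyclic graphs (DAGs) in a network with link and node capacities. We assume that links have equal capacity in both directions and that any function may run on any node. For arbitrary DAGs, with or without multicast and recomputation, we prove that cut conditions determine the throughput region within a factor $O(\log k)$, where $k$ is the number of source and destination nodes. This factor is tight, and it is attained by a polynomial-time placement and routing policy that is oblivious to the traffic. We also obtain a randomized polynomial-time constant-factor approximation of the maximum total flow when each commodity has a bounded number of sources and destinations, with no restriction on treewidth. When recomputation is allowed, we show that the cut conditions bound every coded, interactive protocol as the word length grows. This holds for random black-box functions under node capacities, and for almost all known functions when computation is free. In these two models, coding improves throughput by at most a factor $O(\log k)$.**

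## I. Introduction

Distributed inference and similar services consume bandwidth and processing together. Li and Zhang [1] describe such a service by a DAG and ask how much demand a given network can serve. Their maximum multi-commodity service DAG flow (MMCF-DAG) problem packs mappings of the DAGs into the network. Their $(1-\epsilon)$-approximation algorithms take time exponential in the treewidth of the DAG, and their large workloads are handled by heuristics without a guarantee.

Much more is known about undirected networks that only communicate. Cuts determine the throughput within a logarithmic factor [2]–[4]. The same cuts bound every protocol, including those that use coding. Moreover, a routing chosen before the traffic is known achieves a logarithmic factor [5].

We establish all three facts for service DAGs. We also allow a function to be recomputed at several nodes. This is necessary for a statement about all protocols, because recomputing a large output from a small input can be arbitrarily cheaper than sending it.

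### A. Related Work

*1) Maximum flow for computing networks:* Shah *et al.* [6] solved the throughput problem for tree-shaped computations. Zhang *et al.* [7] compared flows and cuts when a flow needs one processing stage. The results of [1] and the control policy of [8] cover DAGs in directed networks, with each function executed once, and their guarantees rely on an exact mapping subroutine.

The closest work is by Vyavahare *et al.* [9], who allow multicast and recomputation for a single-sink DAG without node capacities. They solve two-node networks by submodular minimization and prove MAX SNP-hardness for three nodes. For $n$ nodes and maximum out-degree $D$, they give an $O(D\log n)$-approximation for a restricted class of schedules. Without multicast and recomputation, an $O(\log n)$-approximation in bidirectional networks also follows from metric labeling [10], [11].

*2) Placement by cuts and trees:* Stone [12] reduced two-processor task assignment to minimum cut, and Liu *et al.* [13] did the same for two-way circuit partitioning with replication. Picard and Ratliff [14] used nested minimum cuts for facility location. Our Lemmas 1 and 3 build on these ideas. We also use the random partitions of [11], [15], restricted to terminals as in [16], and Räcke's conversion of distance guarantees into congestion guarantees [5]. Bansal *et al.* [17] give offline and online algorithms for joint link and node congestion with special workload graphs.

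*3) Limits of network computation:* Cut-set bounds for computing can be arbitrarily loose in directed networks [18]. In undirected networks, nearly tight bounds are known for particular classes of functions [19]–[21]. Riis and Gadouleau [22] relate the output entropy of a system of terms to a minimum cut. Our converses use a related estimate, the pebbling arguments of cryptography [23], and the direct-sum method of [24].

To the best of our knowledge, no earlier work gives a logarithmic flow-cut theorem or a logarithmically competitive oblivious policy for arbitrary service DAGs with node capacities.

### B. Contribution

A cut of a computing network has no fixed demand, since the traffic across it depends on what is computed on each side. Different cuts may also favor incompatible placements. We give each cut an exchange rate between computation and communication. We then show that independently optimized placements on a laminar family of cuts are compatible whenever the rates are monotone. Finally, we construct such families at logarithmic cost in both resources simultaneously.

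For bidirectional networks with unconstrained placement, this gives the following results.

- The flow region and the cut region differ by a factor $O(\log k)$, regardless of the size and structure of the DAGs (Theorem 1). An oblivious policy attains this factor (Theorem 2).
- The maximum total flow has a randomized polynomial-time $O(\log k_{\max})$-approximation, where $k_{\max}$ bounds the number of terminals of any one commodity (Theorem 3). The factor is constant for services with one input node and one output node.
- When all functions may be recomputed, the cut region bounds all protocols for random black-box functions (Theorem 4). With free computation, it bounds all small-error protocols for almost all known functions, and it is asymptotically exact for the traffic on each edge of a tree (Theorem 5).
- The logarithmic gap is unavoidable under node capacities, even for one commodity on a tree and even with coding (Theorem 6).

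Section II gives the model, and Section III defines the cut region. Section IV develops the algorithms. Section V treats coded protocols and tightness. Section VI concludes.

## II. System Model

### A. Service DAG Model

A service DAG $\phi$ has a vertex set $\bar V^\phi$ consisting of *functions* $V^\phi$, *sources*, and *sinks*. Vertices exchange *data items*. An item $d$ has a positive integer size $\xi^d$, one producer $o(d)$, and a nonempty set of consumers. Sources consume nothing, sinks produce nothing, and the arcs from producers to consumers form an acyclic graph.

One evaluation of function $i$ requires all of its input items and $r^i>0$ units of computation, and it yields all of its output items. We put $r^i=0$ for sources and sinks, and write $r(\cdot)$ and $\xi(\cdot)$ for sums over sets.

An arbitrary subset of the functions is declared *replicable*. In the *basic model*, no function is replicable and every item has one consumer, as in [1].

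### B. Computing Network Model

The network $G=(V,E)$ is connected and *bidirectional*: each link $(u,v)$ has a reverse link, and $\mu_{uv}=\mu_{vu}$. Node $u$ has computation capacity $\mu_u$. All capacities are positive, and all input numbers are rational.

For $S\subseteq V$, let $\mu(S)=\sum_{u\in S}\mu_u$. Let $\mu(\partial S)$ be the total capacity of the links entering or leaving $S$.

### C. Traffic Model

A commodity $c$ is a service DAG whose sources and sinks are anchored at network nodes. We fix a set $K$ of $k\ge2$ *terminals* containing all anchors. One request of a commodity is a *job*.

**Definition 1** (Execution). *An execution $m$ assigns a nonempty set $m(i)\subseteq V$ to each $i\in\bar V^\phi$, and a set of links $m(d)$ to each item $d$, subject to the following rules.*

1. *A source or sink is assigned only its anchor, and a nonreplicable function is assigned one node.*
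2. *If $i$ consumes $d$ and $u\in m(i)$, then $m(d)$ contains a possibly empty directed path from $m(o(d))$ to $u$.*

*The execution places load $r^i$ on each node of $m(i)$ and load $\xi^d$ on each link of $m(d)$.*

In the basic model, the minimal executions are the unconstrained valid mappings of [1].

**Definition 2** (Flow region). *The region $\Lambda_{\rm flow}$ consists of the vectors $\lambda=(\lambda_c)$ obtained by assigning nonnegative rates to executions without exceeding any capacity. Here $\lambda_c$ is the total rate of the executions of commodity $c$.*

The MMCF-DAG problem is to maximize $\sum_c\lambda_c$ over $\Lambda_{\rm flow}$.

## III. Cut-Based Characterization of MMCF-DAG

### A. Splitting a Service Across a Cut

For $A\subseteq\bar V^\phi$, let $\mathrm{In}(A)$ be the set of items that have a consumer in $A$ and their producer outside $A$. Put $g(A)=\xi(\mathrm{In}(A))$.

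The function $g$ is submodular. Indeed, the indicator of $d\in\mathrm{In}(A)$ equals the indicator that $A$ contains the producer or a consumer of $d$, minus the indicator of $o(d)\in A$.

**Definition 3** (Split). *For $\emptyset\ne S\subsetneq V$, a split for $S$ is a pair $(A,B)$ with $A\cup B=\bar V^\phi$ such that:*

1. *$A\cap B$ contains only replicable functions;*
2. *the sources and sinks anchored in $S$ lie in $A$, and the others lie in $B$.*

*The only split for $V$ is $(\bar V^\phi,\emptyset)$. For an exchange rate $\eta\ge0$, define*
$$\kappa_c(S,\eta)=\min_{(A,B)}\{g(A)+g(B)+\eta\,r(A)\}.$$
*A minimizing split is canonical if it has the least $|A|-|B|$ among all minimizing splits.*

Thus $A$ is the part executed inside $S$, and $B$ is the part executed outside.

**Lemma 1.** *A canonical split can be found by one minimum cut computation.*

*Proof:* Assume $S\ne V$. Create a source $s$, a sink $t$, and vertices $a_i,b_i$ for each $i\in\bar V^\phi$. Having $a_i$ on the source side means $i\in A$, and having $b_i$ there means $i\notin B$.

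Add an infinite arc $b_i\to a_i$ for each $i$, and an infinite arc $a_i\to b_i$ unless $i$ is a replicable function. Add infinite arcs $s\to b_i$ for vertices anchored in $S$, and $a_i\to t$ for vertices anchored outside $S$. These arcs enforce Definition 3.

Add an arc $a_i\to t$ of capacity $\eta r^i$ for each $i$. For each item $d$, create vertices $y_d,z_d$ and arcs $y_d\to a_{o(d)}$ and $b_{o(d)}\to z_d$ of capacity $\xi^d$. For each consumer $i$ of $d$, add infinite arcs $a_i\to y_d$ and $z_d\to b_i$.

The cheapest cut representing $(A,B)$ has value $g(A)+g(B)+\eta r(A)$. The minimum cut with the inclusion-minimal source side therefore gives a canonical split. ∎

### B. The Cut Region

**Definition 4** (Cut region). *The region $\Lambda_{\rm cut}$ consists of all $\lambda\ge0$ such that*
$$\sum_c\lambda_c\,\kappa_c(S,\eta)\le\mu(\partial S)+\eta\,\mu(S)\qquad\text{for all nonempty }S\subseteq V\text{ and all }\eta\ge0.\tag{1}$$

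**Lemma 2.** *For every execution of commodity $c$, the load crossing $S$ plus $\eta$ times the computation load in $S$ is at least $\kappa_c(S,\eta)$. Hence $\Lambda_{\rm flow}\subseteq\Lambda_{\rm cut}$.*

*Proof:* The sets $A=\{i:m(i)\cap S\neq\emptyset\}$ and $B=\{i:m(i)\not\subseteq S\}$ form a split. Every item of $\mathrm{In}(A)$ enters $S$, and every item of $\mathrm{In}(B)$ leaves $S$. The computation load in $S$ is at least $r(A)$. Summing over executions, weighted by their rates, gives (1). ∎

Our main result is an approximate converse.

**Theorem 1.** *For every bidirectional computing network and every set of commodities anchored at $k$ terminals,*
$$\Lambda_{\rm flow}\subseteq\Lambda_{\rm cut}\subseteq\alpha\,\Lambda_{\rm flow},\qquad\alpha=O(\log k).$$
*The implied constant is absolute, and the set of replicable functions is arbitrary.*

The second inclusion follows from Theorem 2 below.

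## IV. Approximation Algorithms for MMCF-DAG

In this section, an *edge* $e$ is a pair of opposite links. Its capacity is $\mu_e=\mu_{uv}$, and its load is the sum of the loads in the two directions. Edges and nodes are the *resources*. Given resource prices $p$, a load vector $a$ has price $\langle p,a\rangle$.

### A. Mapping a Service onto a Hierarchy

**Definition 5** (Hierarchy). *A hierarchy is a family $\mathcal L$ of nonempty subsets of $V$ that contains $V$ and in which any two members are nested or disjoint. We view it as a tree rooted at $V$, and write $S^+$ for the parent of $S$.*

*Each member $S$ has a host $h(S)\in S$. Each member $S\ne V$ has an exchange rate $\eta_S\ge0$ and a path $P_S$ in $G$ between $h(S)$ and $h(S^+)$. We require that:*

1. *$\eta_S\ge\eta_{S'}$ whenever $S\subseteq S'\ne V$;*
2. *each terminal is the host of the smallest member containing it.*

Algorithm 1 optimizes each cut of the hierarchy separately.

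> **Algorithm 1** Cut-Based Mapping
>
> 1. **Splitting:** For each $S\in\mathcal L\setminus\{V\}$, compute a canonical split $(A_S,B_S)$ at rate $\eta_S$. Put $A_V=\bar V^\phi$.
> 2. **Placement:** Let $\mathcal T_i$ be the set of $R\in\mathcal L$ such that $i\in A_R$ and $i\in B_S$ for every child $S$ of $R$. Execute $i$ at $h(R)$ for each $R\in\mathcal T_i$.
> 3. **Routing:** For each item $d$, consumer $i$, and $R\in\mathcal T_i$, take the tree path to $R$ from the nearest member of $\mathcal T_{o(d)}$. Send $d$ once over each tree edge so used, realizing the edge $\{S,S^+\}$ by $P_S$.

The next lemma shows that the separately computed splits are compatible.

**Lemma 3.** *Let $(A,B)$ and $(A',B')$ be canonical for $(S,\eta)$ and $(S',\eta')$, where $S,S'\neq V$.*

*(a) If $S\subseteq S'$ and $\eta\ge\eta'$, then $A\subseteq A'$ and $B'\subseteq B$.*

*(b) If $S\cap S'=\emptyset$, then $A\subseteq B'$.*

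*Proof:* (a) By Definition 3, $(A\cap A',B\cup B')$ is a split for $S$, and $(A\cup A',B\cap B')$ is a split for $S'$. By submodularity, this exchange does not increase the sum of the four $g$ terms. The sum of the computation terms changes by $-(\eta-\eta')\,r(A\setminus A')\le0$. Both new splits are therefore optimal. Minimality of $|A|-|B|$ forces $A\cap A'=A$ and $B\cup B'=B$.

(b) Here $(A\cap B',B\cup A')$ is a split for $S$, and $(A'\cap B,B'\cup A)$ is a split for $S'$. Submodularity, applied to the pairs $A,B'$ and $A',B$, shows that the sum of the $g$ terms does not increase. Neither computation term increases. Both splits are again optimal, and minimality forces $A\cap B'=A$. ∎

**Lemma 4.** *Algorithm 1 returns an execution whose loads satisfy*
$$a_e\le\sum_{S:\,e\in P_S}\big(g(A_S)+g(B_S)\big),\qquad a_u\le\sum_{S:\,h(S)=u}r(A_S).\tag{2}$$

*Proof:* Fix $i\in\bar V^\phi$. We claim that $R\in\mathcal T_i$ if and only if, for every $S\in\mathcal L\setminus\{V\}$,
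$$R\subseteq S\Rightarrow i\in A_S,\qquad R\not\subseteq S\Rightarrow i\in B_S.\tag{3}$$
These conditions include those defining $\mathcal T_i$. Conversely, let $R\in\mathcal T_i$.

- If $R\subseteq S$, then $i\in A_R\subseteq A_S$ by Lemma 3(a).
- If $S\subsetneq R$, then $S$ lies in a child $R'$ of $R$, and $i\in B_{R'}\subseteq B_S$ by Lemma 3(a).
- If $R\cap S=\emptyset$, then $i\in A_R\subseteq B_S$ by Lemma 3(b).

This proves the claim. For each $S$, condition (3) either allows every $R$ or confines $R$ to one side of a tree edge. Hence $\mathcal T_i$ is an intersection of subtrees, and so it is connected.

Now start at any member $R$ with $i\in A_R$, and repeatedly move to a child $R'$ with $i\notin B_{R'}$. Such a child has $i\in A_{R'}$, so the walk stops in $\mathcal T_i$. Starting at $V$ shows that $\mathcal T_i\ne\emptyset$. If $i\in A_S$, the walk from $S$ stops at or below $S$. If $i\in B_S$, the walk from $V$ never enters $S$. Together with (3), this gives
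$$\begin{aligned}i\in A_S&\iff\text{some }R\in\mathcal T_i\text{ has }R\subseteq S,\\ i\in B_S&\iff\text{some }R\in\mathcal T_i\text{ has }R\not\subseteq S.\end{aligned}\tag{4}$$

If $|\mathcal T_i|\ge2$, then $i\in A_S\cap B_S$ for some $S$, so $i$ is a replicable function. If $i$ is anchored at $t$, then the smallest member containing $t$ belongs to $\mathcal T_i$, and its host is $t$. Thus the placement is valid, and Step 3 delivers all required inputs.

Since $\mathcal T_{o(d)}$ is connected, it lies entirely on the sending side of every tree edge used by $d$. By (4), the item travels from $S^+$ to $S$ only if $d\in\mathrm{In}(A_S)$. It travels from $S$ to $S^+$ only if $d\in\mathrm{In}(B_S)$. This proves the first bound in (2). The second holds because $S\in\mathcal T_i$ implies $i\in A_S$. ∎

### B. Choosing a Hierarchy from Prices

Put $\beta=32\sum_{s=1}^k1/s=O(\log k)$.

**Lemma 5.** *Given positive prices $p$, one can sample in polynomial time a hierarchy and positive numbers $q_S$ (for $S\in\mathcal L$) and $\ell_S$ (for $S\ne V$) with the following properties.*

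1. *We have $p_{h(S)}\le q_S$. For $S\ne V$, the path $P_S$ has price at most $\ell_S$, and $\eta_S=q_S/\ell_S$.*
2. *Every fixed load vector $a\ge0$ satisfies $\mathbb E\,\Phi(a)\le\beta\langle p,a\rangle$, where*
$$\Phi(a)=\sum_{S\ne V}\ell_S\sum_{e\text{ crossing }S}a_e+\sum_Sq_S\sum_{u\in S}a_u.$$

The proof is in Appendix A. Its new step controls the second sum, which charges a node once for every member containing it.

We combine hierarchies using multiplicative weights, in the form due to Garg and Könemann [25].

**Lemma 6.** *Let there be $M\ge2$ resources. Suppose that an oracle, given prices $p>0$, returns a nonzero load vector $a$ with $\langle p,a\rangle\le\Gamma\langle p,\mu\rangle$. Then at most $3M\log_2M$ calls yield a convex combination of returned vectors that is at most $5\Gamma\mu$ in every coordinate. The value $\Gamma$ need not be known.*

*Proof:* Start with weights $w_j=1$. While $\sum_jw_j<M^2$, call the oracle with $p_j=w_j/\mu_j$. Give its answer $a$ the coefficient $\theta=\min_{j:a_j>0}\mu_j/a_j$, and multiply each $w_j$ by $1+\theta a_j/\mu_j$.

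All weights remain at most $2M^2\le M^3$. Each call doubles some weight, which bounds the number of calls. Since $1+x\ge2^x$ on $[0,1]$, the accumulated load of resource $j$ is at most $3\mu_j\log_2M$.

Each call multiplies $\sum_jw_j$ by at most $e^{\theta\Gamma}$. The coefficients therefore sum to at least $(\ln M)/\Gamma$. Normalizing proves the claim, since $3/\ln2<5$. ∎

### C. Oblivious Placement and Routing

**Theorem 2.** *Given only a bidirectional computing network and the terminal set $K$, one can compute in expected polynomial time a distribution over hierarchies with the following property. Serve each job by drawing a hierarchy and running Algorithm 1. Then, for every set of commodities anchored in $K$ and every $\lambda\in\Lambda_{\rm cut}$, the expected load of each link and node is at most $\alpha=40\beta$ times its capacity.*

*Proof:* Take a hierarchy from Lemma 5, and put $\omega_S=\mu(\partial S)+\eta_S\mu(S)$ for $S\neq V$. Define a vector $\bar a$ by
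$$\bar a_e=\sum_{S:\,e\in P_S}\omega_S,\qquad\bar a_u=\mu(V)\,\mathbb I\{h(V)=u\}+\sum_{S\ne V:\,h(S)=u}\frac{\omega_S}{\eta_S}.$$
This vector does not depend on the commodities.

Let $\lambda\in\Lambda_{\rm cut}$, and let $(A^c_S,B^c_S)$ be the splits of commodity $c$. Since they are optimal, (1) gives
$$\sum_c\lambda_c\big(g(A_S^c)+g(B_S^c)\big)\le\omega_S,\qquad\sum_c\lambda_c\,r(A_S^c)\le\frac{\omega_S}{\eta_S}.$$
For $S=V$, it gives $\sum_c\lambda_c\,r(A^c_V)\le\mu(V)$. By Lemma 4, serving all traffic on this hierarchy produces load at most $\bar a$.

Next we bound the price of $\bar a$. Since $\eta_S=q_S/\ell_S$,
$$\ell_S\omega_S=q_S\frac{\omega_S}{\eta_S}=\ell_S\mu(\partial S)+q_S\mu(S).$$
Moreover, $\mu(\partial S)$ counts each crossing edge twice. Therefore
$$\langle p,\bar a\rangle\le2\sum_{S\ne V}\ell_S\mu(\partial S)+2\sum_Sq_S\mu(S)\le4\Phi(\mu).$$

By Lemma 5 and Markov's inequality, $\langle p,\bar a\rangle\le8\beta\langle p,\mu\rangle$ with probability at least $1/2$. Sample until this holds, and use $\bar a$ as the oracle's answer in Lemma 6. The resulting distribution satisfies $\mathbb E\,\bar a\le40\beta\mu$. ∎

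Running this policy at rates $\lambda/\alpha$ respects all capacities. This completes the proof of Theorem 1.

### D. Maximizing the Total Flow

If the commodities are known, each can use a hierarchy built for its own terminals.

**Theorem 3.** *Suppose that the network is bidirectional and that each commodity is anchored at no more than $k_{\max}\ge2$ nodes. Then MMCF-DAG has a randomized polynomial-time $O(\log k_{\max})$-approximation algorithm, for any number of commodities, any DAGs, and any set of replicable functions.*

*Proof:* Let $f^*$ be the optimum. We may assume that no execution has zero load, since otherwise $f^*=\infty$. Define $\beta$ using $k_{\max}$.

Fix prices $p$. An optimal solution has total price at most $2\langle p,\mu\rangle$. Hence some execution, of some commodity $c$, has a load vector $a^*$ with $\langle p,a^*\rangle\le2\langle p,\mu\rangle/f^*$.

Sample a hierarchy for the terminals of $c$, and run Algorithm 1. By Lemmas 4 and 5, followed by Lemma 2, the resulting load $a$ satisfies
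$$\langle p,a\rangle\le\sum_{S\ne V}\ell_S\,\kappa_c(S,\eta_S)+q_V\,r(V^\phi)\le\Phi(a^*).$$
Thus $\langle p,a\rangle\le4\beta\langle p,\mu\rangle/f^*$ with probability at least $1/2$.

The oracle takes $O(\log(M/\delta))$ samples for each commodity and returns the cheapest execution found. With probability at least $1-\delta$, every call satisfies the hypothesis of Lemma 6 with $\Gamma=4\beta/f^*$. Scaling the resulting mixture until some resource is saturated gives a feasible flow of value at least $f^*/(20\beta)$. ∎

**Remark 1.** The exponent of $\log k_{\max}$ is optimal under the Unique Games Conjecture. Under that conjecture, for every $\epsilon\in(0,1)$ and arbitrarily large fixed $k$, it is NP-hard to approximate 0-Extension with $k$ terminals within a factor $\Omega_\epsilon(\log^{1-\epsilon}k)$ [26]. That problem assigns the nonterminal vertices of a weighted graph to terminals, minimizing the weighted edge length under a metric $D$ on the terminals.

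Given an instance with optimum $z>0$, take the complete network on the terminals, with ample node capacities. Make each terminal a source and every other vertex a nonreplicable function. Orient the edges acyclically, with terminals first, and make each edge an item whose size is its weight. An edge between two terminals ends at a sink anchored at the second. The least price of an execution under edge prices $D$ is then $z$.

For every choice of edge capacities, $z\le2\langle D,\mu\rangle/f^*(\mu)$. If $a$ is the load of a cheapest execution, choose $\mu$ so that $D_e\mu_e=1+\lfloor k^2D_ea_e/z\rfloor$. Then $f^*(\mu)\ge k^2/z$ and $\langle D,\mu\rangle\le2k^2$. Hence the minimum of $2\langle D,\mu\rangle/f^*(\mu)$ over the constantly many choices $D_e\mu_e\in\{1,\dots,k^2+1\}$ lies in $[z,4z]$. The hardness therefore transfers with a loss of a factor four.

## V. Limits of Coded Protocols

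In this section, all functions are replicable, and every function has a directed path to a sink.

### A. Protocol Model

Fix a word length $b$. Item $d$ is a string of $b\xi^d$ bits, and each function is a table mapping its inputs to its outputs. Source items are independent and uniform.

A *protocol with horizon $T\ge1$* runs for any finite number of rounds, with message lengths fixed in advance. A message is an arbitrary function of the sender's information and of shared randomness. Link $(u,v)$ carries at most $bT\mu_{uv}$ bits in total. At rate $\lambda$, the protocol handles $\lceil\lambda_cT\rceil$ jobs of commodity $c$. It is *correct* if, for every job, the anchor of each sink outputs the items consumed by that sink.

This model permits interaction, coding across jobs and commodities, and the transmission of parts of items.

### B. Black-Box Functions

In the *black-box model*, each job has its own independent uniformly random tables, which nodes can access only by queries. A query to function $i$ costs $r^i$, and node $u$ may spend at most $T\mu_u$.

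Let $\Lambda_{\rm code}$ be the closure of the set of rates that, for infinitely many $b$, admit a protocol that is correct with probability at least $1/2$. The horizon may depend on $b$.

For a run of a protocol, define $A_j(S)$ as follows. It contains the sources and sinks of job $j$ anchored in $S$. It also contains each function of job $j$ that some node of $S$ queries at its correct input.

**Lemma 7.** *There is a constant $C$, depending only on the network, the commodities, and $\lambda$, with the following property. A black-box protocol at rate $\lambda$ that is correct with probability at least $1/2$ has a run in which*
$$\sum_jg(A_j(S))\le T\left(\frac{\mu(\partial S)}2+\frac Cb\right)\qquad\text{for all nonempty }S\subseteq V.\tag{5}$$

The proof is in Appendix B.

**Theorem 4.** *In the black-box model, with all functions replicable,*
$$\Lambda_{\rm flow}\subseteq\Lambda_{\rm code}\subseteq\Lambda_{\rm cut}\subseteq O(\log k)\,\Lambda_{\rm flow}.$$

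*Proof:* Rational execution rates give a protocol once $T$ clears their denominators. Taking closures gives the first inclusion. The last is Theorem 1.

For the middle inclusion, take the run from Lemma 7. Applying (5) with $S=V$ shows that $g(A_j(V))=0$ for all but $CT/b$ jobs. For each such job, $A_j(V)$ contains all sources and sinks and is closed under taking producers. It therefore contains the whole DAG, and $(A_j(S),A_j(V\setminus S))$ is a split for $S$.

The query budgets give $\sum_jr(A_j(S))\le T\mu(S)$. Combining this with (5) for $S$ and $V\setminus S$ yields, for each fixed $\eta$,
$$T\sum_c\lambda_c\,\kappa_c(S,\eta)\le T\big(\mu(\partial S)+\eta\mu(S)\big)+O(T/b).$$
Divide by $T$ and let $b\to\infty$. Since $\Lambda_{\rm cut}$ is closed, the inclusion follows. ∎

### C. Known Functions

The communication bound does not depend on the tables being hidden. Suppose now that each function has one table, shared by all jobs and known to all nodes, and that computation is free.

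**Theorem 5.** *Fix a network, commodities whose functions are all replicable, and $\epsilon>0$. There is a $\delta>0$ such that the following holds for a fraction $1-o(1)$ of the choices of tables as $b\to\infty$. For any numbers $N_c$, every protocol that computes $N_c$ jobs of each commodity $c$ with error probability at most $\delta$ sends at least*
$$(1-\epsilon)\,b\sum_cN_c\,\kappa_c(S,0)$$
*bits across each cut $S$.*

The proof is in Appendix C. For these tables, the theorem has two consequences.

First, if such a protocol achieves rate $\lambda$, then $(1-\epsilon)\lambda$ satisfies (1) for $\eta=0$. It satisfies (1) for all $\eta$ once every node has enough capacity for the entire computation demand. By Theorem 1, executions with free computation achieve $(1-\epsilon)\lambda/\alpha$.

Second, suppose that $G$ is a tree. Root it, and take the node sets of its rooted subtrees as the hierarchy, each hosted at its root and with $\eta_S=0$. By Lemma 4, a single execution sends at most $\kappa_c(S,0)$ words over the edge above each $S$. Thus one execution minimizes the traffic on all edges simultaneously, within a factor $1-\epsilon$, among all small-error protocols.

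### D. Tightness

Ordinary multicommodity flow on expanders already has a gap of $\Omega(\log k)$ between $\Lambda_{\rm flow}$ and $\Lambda_{\rm cut}$ [2]. Recomputation creates a different obstruction, which appears on trees and persists under coding.

**Theorem 6.** *For every integer $L\ge2$, there is a bidirectional tree network with $k=2^L$ terminals and one commodity such that $1\in\Lambda_{\rm cut}$ and $\Lambda_{\rm code}\subseteq[0,4/L]$.*

*Proof:* Take a complete binary tree of height $L$ with unit node capacities. For $0\le l<L$, the edge above a node of height $l$ has capacity $2L^{L-l-1}$ in each direction.

A source at one leaf produces an item of size one, which is consumed by functions $f_0,\dots,f_{L-1}$. Function $f_l$ requires $2^l$ units of computation and produces one item of size $L^{L-l}$. Every leaf has a sink that consumes all $L$ outputs.

*The cut conditions hold at rate one.* For $S=V$, the computation demand is $2^L-1\le\mu(V)$. If $S$ contains no leaf, the split $(\emptyset,\bar V^\phi)$ has cost zero.

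Otherwise, let $l$ be the least height of the lower endpoint of an edge crossing $S$. Then $S$ contains a full subtree of height $l$. Put $f_0,\dots,f_l$ in $A$, and put all functions in $B$. This split satisfies
$$r(A)=2^{l+1}-1\le\mu(S),\qquad g(A)+g(B)\le1+L+\dots+L^{L-l-1}\le\mu(\partial S).$$

*No protocol exceeds rate $4/L$.* Take the run from Lemma 7 at rate $\lambda$, and let $S$ be a subtree of height $l<L$. Each job with $f_l\notin A_j(S)$ contributes at least $L^{L-l}$ to the left side of (5). There are therefore at most $T(2/L+C/b)$ such jobs.

Hence each of the $2^{L-l}$ subtrees of height $l$ queries $f_l$ at least $T(\lambda-2/L-C/b)$ times. Summing the query costs over all $l$ gives
$$L\,2^L\,T\,(\lambda-2/L-C/b)\le T\mu(V)<2^{L+1}T.$$
Letting $b\to\infty$ yields $\lambda\le4/L$. ∎

**Remark 2.** Theorem 1 fails in general directed networks. On a directed $k$-cycle with unit capacities, let every node send an item of size one to its predecessor. The common rate one satisfies (1). Each route uses $k-1$ links, so the common flow rate is at most $1/(k-1)$.

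**Remark 3.** Theorem 2 fails under placement restrictions. Take $n$ nodes of unit capacity with ample links. For each pair of nodes, take a commodity with one unit-cost function that may run only on that pair. Under any oblivious policy, some node $u$ receives total probability at least $(n-1)/2$ from the $n-1$ commodities allowed on it. Yet these commodities can all be served at unit rate without using $u$.

## VI. Conclusion

In bidirectional computing networks with unconstrained placement, cuts determine the throughput of arbitrary service DAGs within a tight factor $\Theta(\log k)$. An oblivious policy attains this factor using one minimum cut computation per member of a hierarchy. In the two models of Section V, the same cuts bound coded protocols. We have not optimized the constants or evaluated the algorithms experimentally. The converses concern random functions, and functions with algebraic structure may admit better protocols.

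## Appendix A: Proof of Lemma 5

Let $\mathrm{dist}$ be the shortest-path metric under the edge prices. Choose integers $l_0<l_1$ such that $2^{l_0+1}$ is at most the least distance between distinct nodes and $2^{l_1}$ is at least the diameter. The number of levels $l_1-l_0$ can be taken polynomial in the input length.

*1) Clusters:* Following [11], [15], choose $\rho$ uniformly from $[1,2)$, and independently order the terminals at random. Only polynomially many intervals of $\rho$ need to be distinguished. At each level $l_0\le l<l_1$, assign every node to the first terminal within distance $\rho2^l$, if there is one.

The only cluster at level $l_1$ is $V$. To form the children of a cluster at level $l+1$, group its assigned nodes by their terminal at level $l$, and keep the groups that contain a terminal. A cluster at level $l$ has diameter at most $2^{l+2}$. The clusters at level $l_0$ are the single terminals.

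Fix an edge $e=\{u,v\}$. Let $D_l$ be the event that $u$ and $v$ have different assignments at level $l$, where being unassigned counts as one possible value. Let $x_s\le y_s$ be the distances from terminal $s$ to the two endpoints, and number the terminals so that $x_1\le\dots\le x_k$.

If $D_l$ occurs, consider the first terminal $s$ in the random order whose ball meets $\{u,v\}$. It satisfies $\rho2^l\in[x_s,y_s)$, and it precedes terminals $1,\dots,s-1$. Therefore
$$\sum_l2^l\Pr[D_l]\le\sum_{s=1}^k\frac1s\sum_l\big|[2^l,2^{l+1})\cap[x_s,y_s)\big|\le p_e\sum_{s=1}^k\frac1s.$$

At each level, $e$ crosses at most two clusters. It crosses a cluster at level $l$ only if $D_{l'}$ occurs for some $l'\ge l$. Summing a geometric series gives
$$\mathbb E\sum_{\text{clusters crossed by }e}2^{\text{level}}\le4\sum_l2^l\Pr[D_l]\le\frac\beta8\,p_e.\tag{6}$$

*2) Merging clusters into chains:* Round each node price up to a power of two, $\hat p_u<2p_u$. The *value* of a cluster is the least $\hat p_u$ in it.

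If a cluster has children of the same value as itself, choose among them one with the most terminals, and call it the *heir*. The heir relation partitions the cluster tree into descending chains, and the value is constant on each chain. A child equal to its parent as a set is necessarily the heir, so the top clusters of different chains are different sets.

Let $\mathcal L$ consist of these top clusters. For $S\in\mathcal L$, let $q_S$ be its value, and let $h(S)$ be a cheapest node in the bottom cluster of its chain. Then $p_{h(S)}\le q_S$. For a terminal $t$, the smallest member containing $t$ heads the chain that ends at the level-$l_0$ cluster $\{t\}$, so its host is $t$.

If $S\ne V$ is a top cluster at level $l$, put $\ell_S=2^{l+3}$. Its parent cluster at level $l+1$ lies on the chain of $S^+$, so it contains both $h(S)$ and $h(S^+)$. A shortest path $P_S$ between these hosts therefore has price at most $\ell_S$.

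Moving away from the root, $q_S$ does not decrease and $\ell_S$ decreases. Hence $\eta_S=q_S/\ell_S$ has the monotonicity required by Definition 5.

*3) Bounding $\Phi$:* By (6), the expected coefficient of $a_e$ in $\Phi(a)$ is at most $\beta p_e$.

The members containing a node $u$ form a path from the root, and their values are at most $\hat p_u$. The root and the members with $q_S>q_{S^+}$ have distinct powers of two as values. Together they contribute at most $2\hat p_u$.

If instead $q_S=q_{S^+}$, then $S$ was eligible to be an heir but was not chosen. It therefore contains at most half of the terminals of $S^+$. This happens at most $\log_2k$ times on the path. Consequently,
$$\sum_{S\ni u}q_S\le(2+\log_2k)\,\hat p_u\le\beta p_u.$$
The two coefficient bounds give $\mathbb E\,\Phi(a)\le\beta\langle p,a\rangle$. ∎

## Appendix B: Proof of Lemma 7

Fix the shared randomness so that the protocol remains correct with probability at least $1/2$. For a suitable constant $C_1$, there are at most $C_1T$ queries and at most $C_1T$ job–item pairs.

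Fix $S$. A *certificate* consists of:

1. a string specifying all messages entering $S$;
2. a set of marked positions in the sequence of queries made in $S$;
3. a set $J$ of job–item pairs, none produced by a source anchored in $S$.

There are at most $2^{bT\mu(\partial S)/2+2C_1T}$ certificates.

Given a certificate, simulate the nodes of $S$ using the specified messages, within their query budgets. For each $(j,d)\in J$, guess the value of $d$ from the first marked query to a consumer of $d$ in job $j$. If there is no such query, use the output of a sink in $S$ that consumes it.

The certificate *succeeds* if all guesses exist and are right, and the simulation never queries a producer of $J$ at its correct input. In a correct run, the actual messages, the positions of the correct queries, and $J=\{(j,d):d\in\mathrm{In}(A_j(S))\}$ form a successful certificate.

We claim that a fixed certificate succeeds with probability at most $2^{-b\xi(J)}$. Generate the tables as follows. Draw the source items and preliminary uniform tables. For each function of a job that produces an item of $J$, also draw an independent uniform output tuple. Evaluate each job in topological order, overwriting the entry of each such function at its correct input with this fresh tuple.

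Each overwritten position depends only on the source items and on earlier tables. The final tables are therefore uniform and independent of one another and of the source items.

If the certificate succeeds, the simulation reads no overwritten entry. It then makes the same guesses as it would with the preliminary tables. Those guesses depend only on the preliminary tables and the source items in $S$. The true values of the items in $J$ are uniform and independent of both. This proves the claim.

Put $C=2C_1+|V|+2$. By a union bound, some certificate with $\xi(J)>T(\mu(\partial S)/2+C/b)$ succeeds with probability at most $2^{-|V|-2}$. A further union bound over $S$ gives probability at most $1/4$. Hence some correct run satisfies (5) for every $S$. ∎

## Appendix C: Proof of Theorem 5

There are finitely many commodities and cuts. It therefore suffices to carry out Steps 1–3 for one commodity and one cut $S\ne V$, and then take the least $\delta$.

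Write $\kappa=\kappa_c(S,0)$. Let $X$ denote the source items anchored in $S$, let $Y$ denote the others, and let $\sigma$ be their combined size in words. Let $W_d(x,y)$ be the value of item $d$, and let $Q_i(x,y)$ be the tuple of inputs to vertex $i$. Logarithms have base two. Implied constants do not depend on $b$ or on the number of jobs.

### 1) Two properties of random tables

For each fixed $n$, the following hold with probability $1-o(1)$.

**(P1)** Let function $i$ produce item $d$. On every grid $(x_s,y_t)_{s,t\le n}$, the number of distinct values of $Q_i$ exceeds the number of distinct values of $W_d$ by at most $\sigma n$.

**(P2)** For every split $(A,B)$, the tuple $W_{A,B}=(W_d:d\in\mathrm{In}(A)\cup\mathrm{In}(B))$ has collision probability at most $b\,2^{-\kappa b}$ under uniform inputs.

*Proof of (P1).* Fix a grid and the tables preceding $i$. The distinct values of $Q_i$ receive independent uniform values of $W_d$. At least $\sigma n+1$ of them repeat an earlier value with probability at most $2^{n^2}(n^22^{-b})^{\sigma n+1}$. There are $2^{\sigma nb}$ grids, so (P1) fails with probability $O(2^{-b})$.

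*Proof of (P2).* Evaluate the DAG on two independent uniform inputs. Let $U$ be the set of functions whose input tuples agree in the two evaluations. Let $D$ be the set of items whose values agree although their producer is not in $U$. Exposing the source items and then the tables in topological order gives $\Pr[D\supseteq D_0]\le2^{-b\xi(D_0)}$ for each fixed $D_0$.

Suppose that $W_{A,B}$ agrees. An item of $\mathrm{In}(A\cup U)$ is consumed in $U$ or belongs to $\mathrm{In}(A)$, so its values agree. Its producer is not in $U$, so it lies in $D$. Likewise $\mathrm{In}(B\cup U)\subseteq D$. These two sets are disjoint, because every producer lies in $A\cup B$. Since $(A\cup U,B\cup U)$ is a split, $\xi(D)\ge\kappa$.

The expected collision probability is therefore $O(2^{-\kappa b})$. Markov's inequality and a union bound over splits prove (P2).

### 2) Knowledge of an output implies knowledge of the input

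Fix any product distribution on $(x,y)$. For a function $F(x,y)$, define
$$\gamma^X_F(x,y)=\Pr_{y'}[F(x,y')=F(x,y)],\qquad\gamma^Y_F(x,y)=\Pr_{x'}[F(x',y)=F(x,y)],$$
and put $\gamma_F=\max(\gamma^X_F,\gamma^Y_F)$. A large $\gamma_F$ means that one side of the cut can guess $F$.

**Claim.** *For all $\tau,\epsilon'\in(0,1)$ there are $n$ and $\tau'\in(0,\tau]$ with the following property. If (P1) holds for $n$ and function $i$ produces $d$, then under every product distribution the event*
$$\mathcal E=\{\gamma_{W_d}\ge\tau,\ \gamma_{Q_i}<\tau'\}$$
*has probability at most $\epsilon'$.*

*Proof:* Sample an $n\times n$ grid with independent rows and columns. Call a cell *wasteful* if its value of $Q_i$ occurs in no other cell, while its value of $W_d$ does.

A value of $W_d$ with $s\ge2$ distinct preimages accounts for at most $s\le2(s-1)$ wasteful cells. By (P1), there are at most $2\sigma n$ wasteful cells. By symmetry, cell $(1,1)$ is wasteful with probability at most $2\sigma/n$.

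Condition on a point $(x_1,y_1)\in\mathcal E$. Its value of $W_d$ fails to recur with probability at most $(1-\tau)^{n-1}$. Its value of $Q_i$ recurs in the first row or column with probability at most $2n\tau'$. It recurs elsewhere with probability at most $n^2\pi(x_1,y_1)$, where
$$\pi(x,y)=\Pr_{x',y'}[Q_i(x',y')=Q_i(x,y)].$$

For each $x$,
$$\mathbb E_y\!\left[\frac{\pi(x,y)}{\gamma^X_{Q_i}(x,y)}\right]=\sum_{q:\ \Pr[Q_i=q\mid x]>0}\Pr[Q_i=q]\le1.$$
Hence $\mathbb E[\pi\,\mathbb I_{\mathcal E}]\le\tau'$. Combining these estimates gives
$$\Pr[\mathcal E]\le\frac{2\sigma}n+(1-\tau)^{n-1}+(2n+n^2)\tau'.$$
Choose $n$ large and then $\tau'$ small. ∎

### 3) The information revealed about one job

Let $(X,Y)$ be uniform, and let $Z$ be a random variable given which $X$ and $Y$ are independent. Suppose that each sink's input tuple can be predicted with error at most $\delta$, from $(X,Z)$ if the sink is anchored in $S$ and from $(Y,Z)$ otherwise. We show that, for small $\delta$ and large $b$,
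$$I(X,Y;Z)\ge(1-\epsilon)\kappa b.\tag{7}$$
This is trivial if $\kappa=0$, so assume $\kappa\ge1$.

Define the quantities $\gamma$ using the conditional distribution given $Z$. For a sink $i$ in $S$, we have $\Pr[\gamma^X_{Q_i}<1/2]\le2\delta$. Indeed, given $(X,Z)$, either the prediction errs with probability more than $1/2$, or $\gamma^X_{Q_i}<1/2$ occurs only when it errs. The same holds with $Y$ for the other sinks.

Process the functions in reverse topological order. Each function has an output $d$ consumed by a sink or by an already processed function $i'$, and $\gamma_{W_d}\ge\gamma_{Q_{i'}}$. Apply the Claim once per function, starting from the threshold $1/2$ and taking $\epsilon'$ and $\delta$ sufficiently small. This uses (P1) for finitely many values of $n$.

We obtain a constant $\tau\in(0,1/2]$ such that, with probability at least $1-\epsilon/2$, every sink has $\gamma^X_{Q_i}\ge1/2$ or $\gamma^Y_{Q_i}\ge1/2$ according to its side, and every function has $\gamma_{Q_i}\ge\tau$.

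On this event, define a split $\Sigma=(A,B)$. Put a function in $A$ if $\gamma^X_{Q_i}\ge\tau$, and in $B$ if $\gamma^Y_{Q_i}\ge\tau$. Place sources and sinks according to their anchors. Let $\Omega=(\Sigma,W_{A,B})$. Outside this event, put $\Sigma=\Omega=\bot$.

Given $(X,Z)$, the variable $\Omega$ has only $O(1)$ possible values. There are $O(1)$ splits, and each $Q_i$ with $i\in A$ lies in a list of at most $1/\tau$ values determined by $(X,Z)$. These tuples and $X$ determine every item consumed or produced in $A$, and hence they determine $W_{A,B}$. The same holds given $(Y,Z)$. Therefore
$$H(\Omega\mid Z)\le H(\Omega\mid X,Z)+H(\Omega\mid Y,Z)+I(X;Y\mid Z)=O(1).$$
Also $H(\Omega\mid X,Y)\le H(\Sigma)=O(1)$. It follows that
$$I(X,Y;Z)\ge I(X,Y;\Omega)-H(\Omega\mid Z)\ge H(\Omega)-O(1).$$

For a split $s$, write $\nu_s=\Pr[\Sigma=s]$. Conditioning on $\Sigma=s$ increases a collision probability by a factor of at most $\nu_s^{-2}$. Entropy is at least the negative logarithm of the collision probability, so (P2) gives
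$$H(\Omega)\ge\sum_{s:\,\nu_s>0}\nu_s\Big(\kappa b-\log b-2\log\frac1{\nu_s}\Big)\ge(1-\epsilon/2)\kappa b-O(\log b).$$
This proves (7).

### 4) Summing over jobs

Fix the shared randomness so that the error probability is at most $\delta$. Let $(X_j,Y_j)$ be the inputs of job $j$, where $j$ ranges over the jobs of all commodities. Let $\Pi$ be the string of bits crossing $S$, and put $Z_j=(\Pi,X_{<j},Y_{<j})$.

The inputs producing a given $\Pi$ form a combinatorial rectangle. Hence $X_{\ge j}$ and $Y_{\ge j}$ are independent given $Z_j$.

An output made in $S$ is a function of $(X_j,Z_j,X_{>j})$. Given $(X_j,Z_j)$, the variable $X_{>j}$ is independent of $Y_j$. The best prediction of a sink's inputs in job $j$ from $(X_j,Z_j)$ is therefore at least as accurate as the protocol's output. The same holds outside $S$.

Thus (7) applies to every job. By the independence of the jobs and the chain rule,
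$$|\Pi|\ge H(\Pi)\ge\sum_jI(X_j,Y_j;Z_j)\ge(1-\epsilon)\,b\sum_cN_c\,\kappa_c(S,0).$$
This proves the theorem. ∎
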